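\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CD}{\mathcal{CD}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\kb}{{\bar{k}}}

\begin{document}

\title{A Short Converse for Joint Sensing and Communication over Finite Memoryless Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends private messages to two receivers over a finite-alphabet memoryless broadcast channel (BC) with i.i.d.\ states, and estimates these states from generalized feedback. Each receiver knows its own state. Ahmadipour, Wigger, and Kobayashi gave an outer bound on the capacity-distortion region of this model and deduced the region of physically degraded BCs. We give a short self-contained proof of both results. The converse rests on one step: we condition on the messages and on the channel noise at all times but one. This turns a feedback code, together with its block estimators, into a single channel use, after which each rate and distortion constraint takes one line. Both original statements contain a misprint. We show by examples that the printed forms are false, and prove the forms to which the original derivation leads.
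\end{abstract}

\section{Introduction}
A transmitter that listens to the echo of its own signal can use one waveform both to communicate and to sense its surroundings. Kobayashi, Caire, and Kramer \cite{KCK} modeled the echo as generalized feedback and found the tradeoff between rate and sensing distortion for a single receiver. Ahmadipour, Wigger, and Kobayashi \cite{AWK} carried the model over to the two-user broadcast channel (BC). Their main theorem is an outer bound on the capacity-distortion region \cite[Theorem~6]{AWK}, which yields the exact region for physically degraded BCs \cite[Proposition~3]{AWK}. The journal version \cite{AKWC} adds a common message. Without sensing, the degraded case is El Gamal's theorem \cite{EG}, and the general bound follows by revealing one receiver's output to the other, as in \cite{OL}. An approach to feedback converses through directed information and concave envelopes is developed in \cite{RP}.

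The proof in \cite{AWK} treats sensing and communication separately. A preliminary lemma, also the starting point of \cite{AKWC}, shows that symbolwise estimators are optimal among block estimators. It relies on a Markov chain that runs through the future inputs and feedback signals. Two chains of inequalities then bound the rates. Finally, a limiting law is asserted for an auxiliary variable whose alphabet grows with the blocklength, and the estimator argument is invoked a second time.

In this paper a single reduction serves both tasks. We pick a random time and freeze the messages and the channel noise at \emph{all other times, past and future}. What remains is one channel use with a constant input, and an estimator that sees one feedback symbol. The required factorization, the rate constraints, and the distortion constraints are all read off from this experiment. No posterior law given the whole block is computed, the code's estimators are never replaced, and no cardinality bound or limit of auxiliary variables is needed. Besides basic properties of entropy, the converse uses only Fano's inequality and the compactness of a convex hull. Throughout, the channel alphabets are finite.

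The simplification lies in this reduction, and the other ingredients are known. Our auxiliary variable, which contains the past of both receivers, is El Gamal's \cite{EG}, and the two rate inequalities are a condensed form of his argument. Viewing auxiliary variables as convex combinations goes back to Witsenhausen and Wyner \cite{WW}. Writing a channel as a function of independent noise is standard \cite[Appendix~B]{EGK}. The closest precedent for the reduction is due to Zhang, Vedantam, and Mitra \cite{ZVM}. For a channel without feedback, they discard the outputs at the other times because, given the codeword, these are independent of the current state and output. With feedback this is false for the other outputs, but it remains true for the other noise variables.

The two statements in \cite{AWK} cannot be proved as printed. Two constraints of the outer bound have $R_1+R_2$ in place of a single rate, and in the degraded region the receivers are interchanged. We prove the outer bound in the form that is derived in \cite[Appendix~A]{AWK} and applied in \cite[Appendix~B]{AWK}, and the degraded region that matches it. No novelty is claimed for the corrected statements.

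Section~\ref{sec:model} describes the model and the reduction. Section~\ref{sec:degraded} treats physically degraded BCs, and Section~\ref{sec:general} proves the outer bound. Each of these two sections ends with an example showing that the correction is necessary. The appendix contains the direct part for degraded BCs.

\section{System Model}\label{sec:model}
A state-dependent memoryless BC (SDMBC) is given by a state law $P_{S_1S_2}$ and a transition law $P_{Y_1Y_2Z|S_1S_2X}$. Here $X$ is the input, $Y_k$ is the output at Receiver~$k$, and $Z$ is the feedback signal. The alphabets of these variables and of the states are finite, as is made explicit in \cite{AKWC}; see also Remark~\ref{rem:finite}. Auxiliary random variables take finitely many values, and logarithms are to base~2. For $k\in\{1,2\}$ we write $\kb\triangleq 3-k$ and
\begin{equation}
A_k\triangleq(S_k,Y_k),\qquad B\triangleq(A_1,A_2),
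\end{equation}
so that $A_k$ is the observation of Receiver~$k$. The channel is then the single conditional pmf
\begin{equation}
Q_{BZ|X}\triangleq P_{S_1S_2}P_{Y_1Y_2Z|S_1S_2X},
\end{equation}
abbreviated $Q$. Given the messages, all earlier symbols, and $X_i=x$, the pair $(B_i,Z_i)$ has law $Q(\cdot|x)$.

The messages $W_1,W_2$ are independent, and $W_k$ is uniform over $\lceil 2^{nR_k}\rceil$ values. A code of blocklength $n$ specifies
\begin{enumerate}
\item the inputs $X_i=\phi_i(W_1,W_2,Z^{i-1})$, $i=1,\ldots,n$;
\item the decoded messages $\hat W_k=g_k(A_k^n)$;
\item the state estimates $\hat S_k^n=h_k(X^n,Z^n)\in\hat{\mathcal S}_k^n$.
\end{enumerate}
Its error probability is $P_e\triangleq\Pr[(\hat W_1,\hat W_2)\neq(W_1,W_2)]$. For given functions $d_k\colon\mathcal S_k\times\hat{\mathcal S}_k\to[0,\infty)$, its distortions are
\begin{equation}
\Delta_k\triangleq\frac1n\sum_{i=1}^n\EE[d_k(S_{k,i},\hat S_{k,i})].
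\end{equation}

\begin{definition}
A nonnegative quadruple $(R_1,R_2,D_1,D_2)$ is \emph{achievable} if some sequence of codes of rates $(R_1,R_2)$ has $P_e\to0$ and $\limsup\Delta_k\le D_k$, $k=1,2$, as $n\to\infty$. The \emph{capacity-distortion region} $\CD$ is the closure of the set of such quadruples.
\end{definition}

If $(U,X,B,Z)\sim P_{UX}Q$, the states are independent of $(U,X)$, and therefore
\begin{subequations}\label{eq:absorb}
\begin{align}
I(U;A_k)&=I(U;Y_k|S_k),\\
I(X;A_k|U)&=I(X;Y_k|S_k,U),\\
I(X;B|U)&=I(X;Y_1,Y_2|S_1,S_2,U).
\end{align}
\end{subequations}
We use the right-hand forms in statements and the left-hand forms in proofs.

The best estimator for a \emph{single} channel use and its distortion are
\begin{align}
\hat s_k^*(x,z)&\triangleq\arg\min_{s'\in\hat{\mathcal S}_k}\sum_{s}P_{S_k|XZ}(s|x,z)\,d_k(s,s'),\label{eq:est}\\
\delta_k(P_X)&\triangleq\EE[d_k(S_k,\hat s_k^*(X,Z))],
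\end{align}
where $(X,B,Z)\sim P_XQ$. As in \cite{AWK}, the minimum is assumed to exist, which is automatic for finite $\hat{\mathcal S}_k$. Ties, and pairs with $Q(z|x)=0$, are resolved arbitrarily. The posterior in \eqref{eq:est} is determined by $Q$ alone, so $\delta_k$ is linear in $P_X$.

We now reduce an arbitrary code to a single channel use. Let $T$ be uniform over $\{1,\ldots,n\}$ and independent of the transmission. Symbols without a time index refer to time $T$; thus $(X,B,Z)=(X_T,B_T,Z_T)$.

\begin{lemma}[Freezing All Times but One]\label{lem:freeze}
For any code, the transmission can be realized jointly with a random variable $F$ such that
\begin{enumerate}
\item[(i)] $T$, $W_1$, $W_2$, $B^{T-1}$, and $X$ are functions of $F$;
\item[(ii)] given $F$, the pair $(B,Z)$ has law $Q(\cdot|X)$;
\item[(iii)] $\hat S_{1,T}$ and $\hat S_{2,T}$ are functions of $(F,Z)$.
\end{enumerate}
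\end{lemma}
\begin{IEEEproof}
Independently of $(T,W_1,W_2)$, draw i.i.d.\ tables $N_1,\ldots,N_n$, where $N_i$ has an entry $N_i(x)\sim Q(\cdot|x)$ for each input $x$. Let the channel respond with $(B_i,Z_i)=N_i(X_i)$. The input $X_i$ and all earlier symbols are determined by $(W_1,W_2,N^{i-1})$, so the transmission has the correct law, and
\begin{equation}
F\triangleq\big(T,W_1,W_2,(N_i)_{i\neq T}\big)
\end{equation}
satisfies (i). The table $N_T$ is independent of $F$ and distributed as $N_1$, which gives (ii). The encoder sees $N_T$ only through $Z$. From $(F,Z)$ we can thus run it to the end of the block and recover $(X^n,Z^n)$, which gives (iii).
\end{IEEEproof}

\section{Physically Degraded BCs}\label{sec:degraded}
We first state the capacity-distortion region when Receiver~2 sees a noisy version of the observation of Receiver~1.

\begin{definition}
An SDMBC is \emph{physically degraded} if $Q_{A_1A_2|X}=Q_{A_1|X}P_{A_2|A_1}$ for some conditional pmf $P_{A_2|A_1}$.
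\end{definition}
This is \cite[Definition~2]{AWK}. It does not restrict the feedback signal.

\begin{proposition}\label{prop:degraded}
For a physically degraded SDMBC with finite alphabets, $\CD$ consists of the nonnegative quadruples $(R_1,R_2,D_1,D_2)$ that satisfy
\begin{subequations}\label{eq:degraded}
\begin{align}
R_1&\le I(X;Y_1|S_1,U),\\
R_2&\le I(U;Y_2|S_2),\\
D_k&\ge\EE[d_k(S_k,\hat s_k^*(X,Z))],\quad k=1,2,
\end{align}
\end{subequations}
for some $P_{UX}$, where $(U,X,B,Z)\sim P_{UX}Q$.
\end{proposition}
\begin{IEEEproof}
Degradedness gives $I(X;B|U)=I(X;A_1|U)$. The converse is therefore Theorem~\ref{thm:outer} below, with $U=U_2$. The direct part is proved in the appendix.
\end{IEEEproof}
In particular, the set described by \eqref{eq:degraded} is already closed.

\subsection{Example: Noisy Typewriter}
The constraints printed in \cite[Proposition~3]{AWK} are $R_1\le I(U;Y_1|S_1)$ and $R_2\le I(X;Y_2|S_2,U)$. Take constant states and feedback, $d_1=d_2=0$, and the physically degraded BC
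\begin{equation}
Y_1=X\in\{0,1,2,3\},\qquad Y_2=X+E \bmod 4,
\end{equation}
where $E$ is an independent fair bit. With $X$ uniform and $U=X\bmod 2$, the printed constraints admit $(R_1,R_2)=(1,1)$.

This pair lies outside the region. Indeed, $I(X;Y_2)\le1$ for every input law, and $I(U;Y_2)=I(X;Y_2)-I(X;Y_2|U)$. So $R_2=1$ in \eqref{eq:degraded} forces $I(X;Y_2|U)=0$. Distinct inputs induce distinct laws of $Y_2$, hence $X$ is a function of $U$, and $R_1=0$.

\section{General BCs}\label{sec:general}
\subsection{The Outer Bound}
We now drop the assumption of degradedness.

\begin{theorem}\label{thm:outer}
Let $(R_1,R_2,D_1,D_2)\in\CD$ for an SDMBC with finite alphabets. Then there are an input law $P_X$ and conditional pmfs $P_{U_1|X}$, $P_{U_2|X}$ such that, for both $k=1$ and $k=2$, the tuple $(U_k,X,B,Z)\sim P_XP_{U_k|X}Q$ satisfies
\begin{subequations}\label{eq:outer}
\begin{align}
R_k&\le I(U_k;Y_k|S_k),\label{eq:o1}\\
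R_\kb&\le I(X;Y_1,Y_2|S_1,S_2,U_k),\label{eq:o2}\\
D_k&\ge\EE[d_k(S_k,\hat s_k^*(X,Z))].\label{eq:o3}
\end{align}
\end{subequations}
\end{theorem}
\begin{IEEEproof}
Let $\Oc$ be the set of nonnegative quadruples for which such pmfs exist.

\emph{One code.} Apply Lemma~\ref{lem:freeze} to any code, and put
\begin{equation}
U_k\triangleq(T,W_k,B^{T-1}),\qquad r_k\triangleq\tfrac1nI(W_k;A_k^n).
\end{equation}
By (i) and (ii), $(U_k,X,B,Z)\sim P_XP_{U_k|X}Q$. Moreover,
\begin{align}
r_k&=I(W_k;A_k|T,A_k^{T-1})\overset{(a)}{\le}I(U_k;A_k),\notag\\
r_\kb&\overset{(b)}{\le}\tfrac1nI(W_\kb;B^n|W_k)=I(W_\kb;B|U_k)\overset{(c)}{\le}I(X;B|U_k),\notag\\
\Delta_k&=\EE[d_k(S_k,\hat S_{k,T})]\overset{(d)}{\ge}\delta_k(P_X).\label{eq:three}
\end{align}
The equalities in the first two lines are the chain rule, and the inequalities hold because
\begin{enumerate}
\item[$(a)$] $U_k$ determines $(T,W_k,A_k^{T-1})$;
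\item[$(b)$] the messages are independent and $B^n$ contains $A_\kb^n$;
\item[$(c)$] $H(B|U_k,W_\kb)\ge H(B|F)=H(B|U_k,X)$, by (i) and (ii);
\item[$(d)$] given $(F,Z)$, the estimate $\hat S_{k,T}$ is a constant by (iii), the state has law $P_{S_k|XZ}(\cdot|X,Z)$ by (ii), and \eqref{eq:est} is the best constant for that law.
\end{enumerate}
Thus $(r_1,r_2,\Delta_1,\Delta_2)\in\Oc$ for every code.

\emph{The limit.} Fano's inequality gives $r_k\ge(1-P_e)R_k-1/n$. Lowering a rate or raising a distortion keeps a quadruple in $\Oc$, so every achievable quadruple is a limit of points of $\Oc$. It remains to see that $\Oc$ is closed.

Write $I_p$ for mutual information under the input law $p$, and let $\mathcal K_k$ be the convex hull of the points
\[
v_k(p)\triangleq\big(p,\,I_p(X;A_k),\,I_p(X;B)\big),
\]
where $p$ ranges over all input laws. The map $v_k$ is continuous, and the convex hull of a compact subset of $\mathbb R^m$ is compact \cite[Theorem~17.2]{Roc}, so $\mathcal K_k$ is compact. Its elements are exactly the triples
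\[
\sum_uP_U(u)\,v_k(P_{X|U=u})=\big(P_X,I(X;A_k|U),I(X;B|U)\big).
\]
Since $I(U;A_k)=I(X;A_k)-I(X;A_k|U)$, a nonnegative quadruple lies in $\Oc$ if and only if
\[
R_k\le I_p(X;A_k)-\alpha_k,\quad R_\kb\le\beta_k,\quad D_k\ge\delta_k(p)
\]
for some $(p,\alpha_k,\beta_k)\in\mathcal K_k$, $k=1,2$, with a common $p$. Along a convergent sequence in $\Oc$ these parameters have a convergent subsequence, and the inequalities pass to the limit by continuity.
\end{IEEEproof}

\begin{remark}
The proof also covers an independent common message $W_0$ of rate $R_0$, as in \cite{AKWC}. Include $W_0$ in $F$ and in $U_k$, use $\frac1nI(W_0,W_k;A_k^n)$ in the first line of \eqref{eq:three}, and condition on $(W_0,W_k)$ in the second. The left-hand side of \eqref{eq:o1} becomes $R_0+R_k$, and the other constraints are unchanged.
\end{remark}

\begin{remark}\label{rem:finite}
The theorem can fail for an infinite input alphabet. Let $S_1=S_2$ be a fair bit, let $X\in\{2,3,\ldots\}$, and let $Z$ equal $S_1$ flipped with probability $1/X$. Under Hamming distortion, the constant input $n+1$ achieves $(0,0,0,0)$, whereas $\delta_k(P_X)=\EE[1/X]>0$ for every $P_X$.
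\end{remark}

\subsection{Example: Noiseless Binary BC}
In \cite[Theorem~6]{AWK}, constraint \eqref{eq:o2} is printed with $R_1+R_2$ on the left. Take constant states and feedback, $d_1=d_2=0$, and $Y_1=Y_2=X\in\{0,1\}$. The printed constraints for $k=1$ are $R_1\le I(U_1;X)$ and $R_1+R_2\le H(X|U_1)$. They add up to $2R_1+R_2\le1$, which excludes the achievable pair $(1,0)$.

One could instead repair the printed statement by keeping $R_1+R_2$ and deleting $U_k$ from the conditioning. That version follows from Theorem~\ref{thm:outer} too, since the sum of \eqref{eq:o1} and \eqref{eq:o2} gives
\begin{align}
R_1+R_2&\le I(U_k;B)+I(X;B|U_k)\notag\\
&=I(X;Y_1,Y_2|S_1,S_2).
\end{align}

\section{Conclusion}
Freezing the channel noise at all times but one reduces a feedback code and its estimators to a single channel use. For finite alphabets, this gives the corrected outer bound of \cite{AWK} in three lines followed by a compactness argument, with no separate result on optimal block estimators. Superposition coding then completes the characterization for physically degraded BCs.

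\begin{thebibliography}{99}
\bibitem{KCK} M.~Kobayashi, G.~Caire, and G.~Kramer, ``Joint state sensing and communication: Optimal tradeoff for a memoryless case,'' in \emph{Proc. IEEE ISIT}, 2018, pp.~111--115.
\bibitem{AWK} M.~Ahmadipour, M.~Wigger, and M.~Kobayashi, ``Joint sensing and communication over memoryless broadcast channels,'' arXiv:2011.03379, 2020. Statements and numbering refer to the arXiv text.
\bibitem{AKWC} M.~Ahmadipour, M.~Kobayashi, M.~Wigger, and G.~Caire, ``An information-theoretic approach to joint sensing and communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~2, 2024. arXiv:2107.14264.
\bibitem{EG} A.~El~Gamal, ``The feedback capacity of degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp.~379--381, 1978.
\bibitem{OL} L.~H.~Ozarow and S.~K.~Leung-Yan-Cheong, ``An achievable region and outer bound for the Gaussian broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~4, pp.~667--671, 1984.
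\bibitem{RP} V.~Ramachandran and S.~R.~B.~Pillai, ``Feedback-capacity of degraded Gaussian vector BC using directed information and concave envelopes,'' arXiv:1704.05479, 2017.
\bibitem{WW} H.~S.~Witsenhausen and A.~D.~Wyner, ``A conditional entropy bound for a pair of discrete random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~5, pp.~493--501, 1975.
\bibitem{EGK} A.~El~Gamal and Y.-H.~Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{ZVM} W.~Zhang, S.~Vedantam, and U.~Mitra, ``Joint transmission and state estimation: A constrained channel coding approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, pp.~7084--7095, 2011.
\bibitem{Roc} R.~T.~Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{Cov} T.~M.~Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~1, pp.~2--14, 1972.
\bibitem{Ber} P.~P.~Bergmans, ``Random coding theorem for broadcast channels with degraded components,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~2, pp.~197--207, 1973.
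\bibitem{PPV} Y.~Polyanskiy, H.~V.~Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp.~2307--2359, 2010.
\end{thebibliography}

\appendices
\section{Proof of the Direct Part of Proposition~\ref{prop:degraded}}
As indicated in \cite{AWK}, the scheme is superposition coding \cite{Cov,Ber}. We give the details for completeness. The error estimate is the random-coding union bound \cite{PPV} combined with Markov's inequality.

Fix $P_{UX}$, and let each of $R_1,R_2$ be either zero or strictly below its bound in \eqref{eq:degraded}. Since $\CD$ is closed, it suffices to achieve these rates with distortions $\delta_k(P_X)$.

\emph{Code.} Draw independent words $u^n(w_2)$ with i.i.d.\ entries of law $P_U$. Given these, draw independent words $x^n(w_1,w_2)$ from $\prod_iP_{X|U}(\cdot|u_i(w_2))$. The transmitter sends $x^n(W_1,W_2)$ and sets $\hat S_{k,i}=\hat s_k^*(X_i,Z_i)$. Each Receiver~$k$ guesses $W_2$ by maximizing $\prod_iP_{A_k|U}(A_{k,i}|u_i(w_2))$. With its own guess $w_2'$, Receiver~1 then maximizes $\prod_iP_{A_1|X}(A_{1,i}|x_i(w_1,w_2'))$ over $w_1$. Write $U^n=u^n(W_2)$. Averaged over the codebook, the tuples $(U_i,X_i,B_i,Z_i)$ are i.i.d.\ with law $P_{UX}Q$.

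\emph{Error probability.} An error requires that, in one of the following three tests, some rival word scores at least as high as the true word $V^n$:
\[
\begin{array}{c|c|c|c|l}
C&V&G&R&\text{rivals}\\ \hline
\text{constant}&U&A_2&R_2&u^n(w_2),\ w_2\ne W_2\\
\text{constant}&U&A_1&R_2&u^n(w_2),\ w_2\ne W_2\\
U&X&A_1&R_1&x^n(w_1,W_2),\ w_1\ne W_1
\end{array}
\]
Here the score of a word is its normalized likelihood
\begin{equation}
L(v^n)\triangleq\prod_{i=1}^n\frac{P_{G|V}(G_i|v_i)}{P_{G|C}(G_i|C_i)}.
\end{equation}
If $R=0$ there are no rivals. Otherwise $R<I(V;G|C)$, where the second test uses $I(U;A_2)\le I(U;A_1)$, which holds by degradedness.

Given the messages and $(C^n,V^n,G^n)$, each of the at most $2^{nR}$ rivals has law $\prod_iP_{V|C}(\cdot|C_i)$. Its mean score is 1, because $C-V-G$ is a Markov chain. By Markov's inequality and the union bound, the test fails with probability at most
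\begin{equation}
\EE\big[\min\{1,\,2^{nR}/L(V^n)\}\big].
\end{equation}
This tends to zero, since $\frac1n\log L(V^n)\to I(V;G|C)>R$ in probability by the law of large numbers.

\emph{One codebook for all constraints.} Let $\mathcal E$ be the error event and
\[
\Lambda\triangleq\mathbf 1_{\mathcal E}+\sum_{k=1}^2\Big|\frac1n\sum_{i=1}^nd_k(S_{k,i},\hat S_{k,i})-\delta_k(P_X)\Big|.
\]
For each $k$, the terms of the inner sum are bounded and i.i.d.\ with mean $\delta_k(P_X)$. Hence $\EE[\Lambda]\to0$. For each $n$, fix a codebook under which the conditional mean of $\Lambda$ is at most $\EE[\Lambda]$. These codes have $P_e\to0$ and $\Delta_k\to\delta_k(P_X)$ for $k=1,2$. \hfill$\blacksquare$

\end{document}
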